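# Tight Time Bounds for Nash Stability under Agent Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of the $n$ players of a hedonic game is *$k$-robust* if it is Nash stable and stays so whenever at most $k$ players drop out. We determine how the cost of finding such partitions depends on $k$. In additively separable and fractional games with nonzero weights, a randomized algorithm lists all $k$-robust partitions in time $(1+n/k^2)^{O(n)}$, up to a polynomial factor. The same holds for all responsive preferences if stability is required to be strict. The running time is polynomial once $k=\Omega(n/\sqrt{\log n})$. For every nondecreasing, efficiently computable $k=o(n/\sqrt{\log n})$, the exponent is optimal up to a constant factor under the randomized Exponential Time Hypothesis (ETH), even for symmetric additively separable games. A variant of our reduction shows that, under ETH, deciding whether an asymmetric additively separable game has any Nash stable partition takes $n^{\Omega(n)}$ time. If zero weights are allowed, deciding whether a $k$-robust partition exists is NP-complete even for $k=n/5$.

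## 1 Introduction

Teams and alliances lose members for reasons that nobody controls, and a grouping that satisfied everyone may then stop doing so. Igarashi, Ota, Sakurai and Yokoo [14] formalized this concern in hedonic games [6]. They call an outcome robust if it remains stable after the deletion of any $k$ or fewer players.

Their complexity results concern symmetric friend-oriented games. There, robust Nash stability is decided by a degree condition, while robust individual stability and robust contractual individual stability are NP-hard for $k=1$ and $k=2$, respectively. The degree condition relies on one friend outweighing all enemies. With general additive weights, even ordinary Nash stability is NP-hard [20, 21].

This leaves a basic question: for general preferences, what does it cost to find an outcome that tolerates $k$ failures? We answer it for Nash stability. The cost falls as $k$ grows, and we identify the rate.

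**Our contribution.** We give a randomized algorithm that lists all $k$-robust outcomes in time
$$(1+n/k^2)^{O(n)}$$
times a polynomial. It applies to additively separable and fractional games with nonzero weights of any size, symmetric or not. For strict stability, it applies to all responsive preferences and needs only comparisons between coalitions.

We then prove a matching lower bound for additively separable games. Replacing each player of a known reduction by $k+1$ copies wastes too many players for this purpose. Instead, we store a truth assignment in the coalitions together with its Hadamard transform, so that each copy holds the other in place.

The lower bound has a gap. In symmetric games, it applies to distinguishing a game with a $k$-robust outcome from one with no $1$-robust outcome. In asymmetric games, the negative instances have no Nash stable outcome at all. Hence, under ETH, trying all partitions is optimal for the classical Nash stability problem, up to a constant in the exponent. To our knowledge, this is also new. Table 1 gives an overview.

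| Number of failures | Time |
|---|---|
| $k\le n^{1/2-\varepsilon}$, fixed $\varepsilon>0$ | $n^{\Theta(n)}$ |
| $k=\Theta(\sqrt n)$ | $2^{\Theta(n)}$ |
| $\sqrt n\le k=o(n/\sqrt{\log n})$ | $2^{\Theta(n^2/k^2)}$ |
| $k=\Omega(n/\sqrt{\log n})$ | polynomial |

*Table 1. Randomized time to decide the existence of a $k$-robust outcome in additively separable games with nonzero weights (Cor. 4.3, Th. 5.3). The lower bounds assume randomized ETH and a nondecreasing, efficiently computable $k$.*

**Related work.** Symmetric additively separable games always have a Nash stable outcome [6], but finding one is PLS-complete [10]. Hanaka and Lampis [13] proved tight ETH bounds for Nash stability in terms of treewidth and degree. Their main reduction copies the assignment once per clause, so it does not give an $n^{\Omega(n)}$ bound in the number of players. Three devices that we use appear there: storing many bits in a player's choice of coalition, comparing bits through geometric weights, and stalker players. Our use of shifts to turn arbitrary choices into permutations adapts an idea of Lokshtanov, Marx and Saurabh [18]. Two layers that sustain each other appear in Kosko's associative memories [16].

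The closest algorithmic work is that of Balcan, Borgs, Braverman, Chayes and Teng [3]. They enumerate communities certified by a voting margin, by sampling a rough approximation and then purifying it. Guessing a labelled sample is a standard method for dense problems [1, 11], and we follow it. In our setting, however, there is no numerical margin and no bound on the number of coalitions. To reach the optimal exponent, we repeatedly sample the remaining errors, in the manner of chaining.

Whether resilience makes problems easier has also been studied for cuts [5], bimatrix games [4] and colouring [17]. Gradwohl and Reingold [12] studied the existence of fault-tolerant equilibria in large games.

## 2 Preliminaries

A hedonic game has a player set $N=[n]=\{1,\dots,n\}$. We describe a player's coalition by her partners, so $\succeq_i$ is a complete and transitive relation on the subsets of $N\setminus\{i\}$, and $\emptyset$ means being alone.

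Given weights $w(i,j)$, player $i$ values a set $S$ of partners at $\sum_{j\in S}w(i,j)$ in an *additively separable* game. In a *fractional* game [2], this sum is divided by $|S|+1$. The game is *symmetric* if $w(i,j)=w(j,i)$ for all $i,j$. It has *nonzero weights* if $w(i,j)\neq0$ for all $i\ne j$, as in friend-oriented and enemy-oriented games [8].

A game is *responsive* if
$$\{j\}\succeq_i\{h\}\quad\text{implies}\quad S\cup\{j\}\succeq_i S\cup\{h\}\qquad\text{for all }S\subseteq N\setminus\{i,j,h\}.$$
Nothing is assumed about sets of different sizes. Additively separable, fractional and anonymous games are responsive. Algorithms access a responsive game by comparison queries.

For each $i$, we sort $N\setminus\{i\}$ by her preference over singletons, breaking ties arbitrarily. A *top segment* of $i$ is an initial part of this ranking. Suppose $|S|=|T|$ and, for every $h$, the $h$-th best member of $S$ is ranked at least as high as that of $T$. Replacing members one at a time from the top shows that $S\succeq_iT$. We call this *dominance*.

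By the sparsification lemma [15], ETH implies that for some $\delta>0$, no deterministic algorithm decides 3-SAT with $M$ clauses in time $O(2^{\delta M})$. Randomized ETH implies the same for bounded-error algorithms.

We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [9, 19]. The empirical distribution function of $m$ independent, identically distributed real samples is everywhere within $\epsilon$ of the true one, except with probability at most $2e^{-2m\epsilon^2}$.

## 3 Agent failure in responsive games

**Definition 3.1.** A partition $\pi$ is *$k$-robust* if
$$\pi(i)\setminus(X\cup\{i\})\ \succeq_i\ B\setminus X$$
for every $X\subseteq N$ with $|X|\le k$, every $i\notin X$, and every $B\in\pi\cup\{\emptyset\}$ other than the coalition $\pi(i)$ containing $i$. It is *strictly $k$-robust* if the preference is strict unless both sets are empty.

The first notion is the NS-robustness of [14], and $0$-robustness is Nash stability. From now on, $1\le k\le n$.

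**Lemma 3.2.** *In a responsive game, both properties of a given partition can be tested in polynomial time.*

*Proof.* Fix $i$, $B$, and the numbers $a$ and $b$ of deletions from $\pi(i)$ and $B$, where $a+b\le k$. By dominance, it suffices to test the deletion of the $a$ best partners of $i$ and the $b$ worst members of $B$. ∎

**Lemma 3.3.** *In an additively separable or fractional game with nonzero weights, every $k$-robust partition is strictly $(k-1)$-robust.*

*Proof.* Suppose that after at most $k-1$ deletions, player $i$ is indifferent between her partners $S$ and an alternative $T$, not both empty.

If $S\ne\emptyset$, then $S\succeq_i\emptyset$, so the best member of $S$ has positive weight. Deleting that member strictly lowers the value of $S$ in both models. If $S=\emptyset$, then $T$ has total weight zero and so has a member of negative weight. Deleting that member makes the value of $T$ positive. Both cases contradict $k$-robustness. ∎

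We next show that a player can identify her coalition from rough counts. Let $k\ge8$ and $\eta=\lfloor k/8\rfloor$, so that $\eta\ge k/16$. An *estimate* is a function $\mu:N\to\mathbb Q$, extended to sets by summation. It is *$\alpha$-accurate for $(i,S)$* if
$$\big|\mu(I)-|S\cap I|\big|\le\alpha\qquad\text{for every top segment $I$ of $i$.}$$

From $\mu$ we build a set $\hat S$ by scanning the ranking of $i$ from the top. We select the current player if fewer than $\mu(I)$ players have been selected so far, where $I$ is the segment ending at her. Let $T_i(\mu)$ be $\hat S$ without its $\eta$ best and $2\eta$ worst members. This set is empty if $|\hat S|\le3\eta$.

**Lemma 3.4.** *In a responsive game, let $\mu$ be $\eta$-accurate for $(i,S)$. If $S=\emptyset$, then $T_i(\mu)=\emptyset$. If $|S\setminus\{i\}|>4\eta$, then $S\setminus\{i\}$ has nonempty subsets $S^+$ and $S^-$, each omitting at most $4\eta$ of its members, with*
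$$S^+\succeq_iT_i(\mu)\succeq_iS^-.$$

*Proof.* We claim that $|\hat S\cap I|$ and $|S\cap I|$ differ by at most $\eta$ for every top segment $I$. We use induction along the scan.

- If the current player is selected, the previous count was below $\mu(I)\le|S\cap I|+\eta$, which gives the upper bound. The lower bound persists because $|S\cap I|$ grew by at most one.
- Otherwise, the count is at least $\mu(I)\ge|S\cap I|-\eta$, and the upper bound persists.

The claim settles the case $S=\emptyset$. In the other case, list $S\setminus\{i\}$ as $s_1,\dots,s_p$ and $\hat S$ as $\hat s_1,\hat s_2,\dots$, best first. By the claim, $u=|T_i(\mu)|$ satisfies $p-4\eta\le u\le p-2\eta$. Also by the claim, the $h$-th member $\hat s_{h+\eta}$ of $T_i(\mu)$ is ranked weakly between $s_h$ and $s_{h+2\eta}$. Now apply dominance to $S^+=\{s_1,\dots,s_u\}$ and $S^-=\{s_{2\eta+1},\dots,s_{2\eta+u}\}$. ∎

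Call a coalition *large* if it has at least $4\eta+2$ members, and *small* otherwise. Put $P=\lfloor n/(4\eta)\rfloor$. Given a partition, we list its large coalitions as $A_1,\dots,A_P$, padding with empty sets. The *true label* of a player is $a$ if she lies in $A_a$, and $0$ if her coalition is small.

To *decode* estimates $\mu_1,\dots,\mu_P$, give player $i$ the label $a$ if she strictly prefers $T_i(\mu_a)$ to $\emptyset$ and to every $T_i(\mu_b)$ with $b\ne a$. If there is no such $a$, give her the label $0$.

**Lemma 3.5.** *Let $\pi$ be a strictly $k$-robust partition of a responsive game, where $k\ge 8$.*

1. *If $\mu_a$ is $\eta$-accurate for $(i,A_a)$ for every $a$, then decoding gives $i$ her true label.*
2. *The partition $\pi$ can be computed from the true labels in polynomial time.*

*Proof.* (1) Empty sets $A_b$ give $T_i(\mu_b)=\emptyset$. If $i\in A_a$, then for every other large coalition $A_b$, Lemma 3.4 and $8\eta\le k$ give
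$$T_i(\mu_a)\succeq_iA_a^-\succ_iA_b^+\succeq_iT_i(\mu_b).$$
Likewise $A_a^-\succ_i\emptyset$, so $i$ gets label $a$. If $\pi(i)$ is small, we can delete all of her at most $4\eta$ partners. Hence $\emptyset\succ_iA_b^+\succeq_iT_i(\mu_b)$ for every large $A_b$, and $i$ gets label $0$.

(2) Let $i$ and $j$ have true label $0$. Delete all other members of $\pi(i)\cup\pi(j)$, of whom there are at most $8\eta$. Strict robustness gives $\{j\}\succ_i\emptyset$ if $\pi(i)=\pi(j)$, and $\emptyset\succ_i\{j\}$ otherwise. This identifies the small coalitions. ∎

## 4 Finding NS-robust outcomes

Put $\rho=n/k^2$ and $\lambda=\ln(1+\rho)$. All implicit constants in this section are absolute. Bernoulli's inequality gives $k\lambda\ge\ln(1+n/k)$, so for $k\ge8$,
$$\ln(10n/\eta)=O(k\lambda).\tag{4.1}$$

We begin by showing that an unknown set can be approximated blindly, at a cost of $O(\lambda)$ bits per member. Call an estimate *good for $D$* if it is $(\eta/2)$-accurate for $(i,D)$ for all but at most $|D|/4$ players $i$.

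**Lemma 4.1.** *For $k\ge8$, there is a randomized polynomial-time procedure* Guess *with the following property. For every $D\subseteq N$ with $|D|>\eta/2$, its output is good for $D$ with probability at least $e^{-O(\lambda|D|)}$.*

*Proof.* The procedure tosses a fair coin to choose between two methods. For the analysis, put $s=|D|$ and $\Lambda=\ln(24n/s)$.

The first method draws a size, taking each $s'\in[n]$ with probability at least $2^{-s'}$. It returns the indicator of a uniformly random set of that size. This set equals $D$ with probability at least $(s/(2en))^s\ge e^{-s\Lambda}$, which suffices if $\Lambda\le2\lambda$.

The second method draws $\sigma$ uniformly from the first $\lceil4n/\eta\rceil$ positive multiples of $\eta/4$. It then draws
$$m=\lceil8(\sigma/\eta)^2\ln(24n/\sigma)\rceil$$
independent uniform players and puts mass $\sigma/m$ on each draw.

With probability at least $\eta/(5n)$, we have $s\le\sigma<s+\eta/4$. In that case $\sigma\le3s/2$, so
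$$8(s/\eta)^2\ln(16n/s)\le m=O(s^2\Lambda/k^2).$$
All draws then lie in $D$ with probability $(s/n)^m\ge e^{-m\Lambda}$. Conditioned on this, they are independent and uniform in $D$.

Fix a player $i$. Apply the DKW inequality with $\epsilon=\eta/(4s)$ to her ranking, with $i$ herself placed last. Except with probability $s/(8n)$, the error on every top segment is at most $|\sigma-s|+s\epsilon\le\eta/2$. Thus the expected number of exceptional players is at most $s/8$. By Markov's inequality, the output is good with conditional probability at least $1/2$.

The second method therefore succeeds with probability at least $\frac{\eta}{10n}e^{-O(s^2\Lambda^2/k^2)}$. The first factor is $e^{-O(\lambda s)}$ by (4.1). If $\Lambda>2\lambda$, then
$$\frac{s\Lambda^2}{k^2}=24\rho\Lambda^2e^{-\Lambda}=O(\rho e^{-\Lambda/2})=O\Big(\frac{\rho}{1+\rho}\Big)=O(\lambda),$$
which bounds the second factor. ∎

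Guessing the errors of a labelling and then decoding halves the number of errors. The costs of successive corrections thus form a geometric series.

**Theorem 4.2.** *There are a constant $C$ and a randomized polynomial-time algorithm that, given a responsive game and $1\le k\le n$, outputs each strictly $k$-robust partition with probability at least $(1+n/k^2)^{-Cn}$.*

*Proof.* If $k<8$, group the players by independent uniform labels from $[n]$. Every partition appears with probability at least $n^{-n}\ge(1+\rho)^{-49n}$. For $k\ge8$, we use Algorithm 1.

> **Algorithm 1.** Set $\mu_1=\dots=\mu_P=0$. Up to $17n$ times, execute one of the following $2P+2$ instructions, chosen uniformly.
>
> - *Add$_a$*, for $a\in[P]$: add a fresh output of Guess to $\mu_a$.
> - *Subtract$_a$*, for $a\in[P]$: subtract a fresh output of Guess from $\mu_a$.
> - *Decode*: decode, and replace each $\mu_a$ by the indicator of the players labelled $a$.
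> - *Stop*: decode, apply Lemma 3.5(2) to the labels, and halt with the result.
>
> If no partition results, output an arbitrary one.

Fix a strictly $k$-robust partition $\pi$. We describe a successful run in rounds. At the start of a round, the $\mu_a$ are indicators of disjoint sets $Y_a$. Give the members of $Y_a$ label $a$ and all other players label $0$, and let $d$ be the number of wrong labels.

The *error sets* are $A_a\setminus Y_a$ and $Y_a\setminus A_a$ for $a\in[P]$. Their sizes sum to at most $2d$. Call an error set *significant* if it has more than $\eta/2$ members.

- Suppose no error set is significant. Then all estimates are $\eta$-accurate for all players. The round succeeds if it executes *Stop*, which outputs $\pi$ by Lemma 3.5.
- Otherwise, the round succeeds if it first executes, in a fixed order, *Add$_a$* for each significant $A_a\setminus Y_a$ and *Subtract$_a$* for each significant $Y_a\setminus A_a$. Each guess must be good for its error set, and the next instruction must be *Decode*.

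In the second case, at most $2d/4$ players are exceptional for some guess. For any other player $i$, each of the two error sets of $a$ contributes an error of at most $\eta/2$. So $\mu_a$ is $\eta$-accurate for $(i,A_a)$ for every $a$. By Lemma 3.5, at most $d/2$ labels are wrong after the round.

Hence $d\le n/2^h$ after $h$ successful rounds. The significant sets of a successful run have total size at most $4n$, so the run needs at most $16n/\eta+1\le17n$ instructions.

By (4.1), any given instruction is chosen with probability $e^{-O(k\lambda)}$, and each significant set has size $\Omega(k)$. Together with Lemma 4.1, this shows that a round of the second kind, following $h$ successful rounds, succeeds with conditional probability at least $e^{-O(\lambda n/2^h)}$. The final round succeeds with probability $e^{-O(k\lambda)}$. The product of these bounds is $e^{-O(\lambda n)}$. ∎

**Corollary 4.3.** *In time $(1+n/k^2)^{O(n)}$ times a polynomial in the input size, a randomized algorithm lists*

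1. *all strictly $k$-robust partitions of a responsive game;*
2. *all $k$-robust partitions of an additively separable or fractional game with nonzero weights.*

*The list never contains a wrong partition, and it is complete with probability at least $1-e^{-n}$.*

*Proof.* For (1), run the algorithm of Theorem 4.2 at least $(n\ln n+n)(1+\rho)^{Cn}$ times, and filter the outputs by Lemma 3.2. A union bound over at most $n^n$ partitions gives the claim.

For (2) with $k\ge2$, use Lemma 3.3 and run the algorithm with $k-1$, noting that $1+n/(k-1)^2\le(1+\rho)^4$. For $k=1$, the algorithm already outputs every partition with the required probability. In both cases, filter for $k$-robustness. ∎

Since $(1+n/k^2)^n\le e^{n^2/k^2}$, the running time is polynomial for $k=\Omega(n/\sqrt{\log n})$.

## 5 Hardness of NS-robustness

To match Corollary 4.3, a robust outcome must be able to store $\Omega(n\lambda)$ arbitrary bits. We store words of $t^2$ bits each. The reduction guesses $O(t)$ bits of auxiliary data per word, which is a small fraction when $t$ is large.

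Let $t\ge5$, $L=2^t$, $\Gamma=\{0,\dots,L-1\}^t$ and $q=|\Gamma|=2^{t^2}$. Note that $4tL^2\le q$. Let $m\ge4q$ be a power of $4$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $m$. It is symmetric, has entries $\pm1/\sqrt m$, and satisfies $H^2=I$. Put
$$K=\begin{pmatrix}0&H\\H&0\end{pmatrix}.$$

A *hint* consists of:

- shifts $s_i^a\in\Gamma$, for $i\in[2m]$ and $a\in[q]$;
- numbers $\theta(i,\gamma,a)$, for $i\in[2m]$, $\gamma\in\Gamma$ and $a\in[q]$, which are multiples of $1/(16\sqrt m)$ of absolute value at most $q\sqrt m$.

In the next lemma, $V(i,\gamma,a)$ will become, up to a constant, the value of coalition $a$ to a player of type $(i,\gamma)$.

**Lemma 5.1.** *For an absolute constant $C_1$, one can list a family of hints in time $2^{C_1qmt}$ such that the following holds. For any words $x_i^a\in\Gamma$ ($i\in[m]$, $a\in[q]$), there are a listed hint and labels $\ell_i^a\in\Gamma$ ($i\in[2m]$, $a\in[q]$) such that:*

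1. *for each $i$, the map $a\mapsto\ell_i^a$ is a bijection from $[q]$ to $\Gamma$;*
2. *$\ell_i^a\equiv x_i^a+s_i^a\pmod L$ for $i\le m$;*
3. *$V(i,\ell_i^a,a)\ge V(i,\ell_i^a,b)+1/8$ for all $i$ and all $b\ne a$, where*
$$V(i,\gamma,b)=\theta(i,\gamma,b)+\sum_jK_{ij}\langle\gamma,\ell_j^b\rangle.$$

*Proof.* For any $z\in\Gamma^q$, a uniform $s\in\Gamma^q$ makes the $q$ entries of $z+s$ distinct modulo $L$ with probability $q!/q^q\ge e^{-q}$. Greedy covering therefore finds, in time $q^{O(q)}$, a set $\Sigma\subseteq\Gamma^q$ of size at most $e^qq\ln q+1$ that contains such an $s$ for every $z$.

*The labels.* View $x^a$ as an $m\times t$ matrix, and form $v^a$ by stacking $x^a$ on top of $Hx^a$. Then $Kv^a=v^a$, and $\|v^a\|\le L\sqrt{2mt}$ in the Frobenius norm. Let $z^a=\lfloor v^a\rfloor$ entrywise. For each row $i$, choose $(s_i^a)_a\in\Sigma$ so that the vectors $\ell_i^a=(z_i^a+s_i^a)\bmod L$ are distinct. This gives (1) and (2).

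*The numbers $\theta$.* Fix $a$ and drop it from the notation. Write $\ell=z+s-Lc$, where $c$ is an integer matrix. Then $\|c\|\le3\sqrt{2mt}$. Obtain $y$ by rounding the entries of $(I-K)z$ towards zero to multiples of $1/4$. Since $(I-K)z=(I-K)(z-v)$, we have $\|y\|\le2\sqrt{2mt}$. Put
$$o=y+(I-K)(s-Lc),\qquad h=K\ell+o.$$
Then $h-\ell=y-(I-K)z$ has all entries in $[-1/4,1/4]$.

Let $p_i$ be a multiple of $1/16$ nearest to $\frac12\|\ell_i\|^2-\langle\ell_i,h_i\rangle$, so that $|p_i|\le tL^2$. Define
$$\theta(i,\gamma,a)=\langle\gamma,o_i^a\rangle+p_i^a.$$
This is a multiple of $1/(16\sqrt m)$. The entries of $o=h-K\ell$ have absolute value at most $2L\sqrt m$, so $|\theta|\le3tL^2\sqrt m\le q\sqrt m$. Thus we have a hint.

*The margin.* We have $V(i,\gamma,b)=\langle\gamma,h_i^b\rangle+p_i^b$. Up to an error of $1/32$, this equals
$$\tfrac12\|\gamma\|^2-\tfrac12\|\gamma-\ell_i^b\|^2+\langle\gamma-\ell_i^b,\,h_i^b-\ell_i^b\rangle.$$
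Because $\gamma-\ell_i^b$ is an integer vector, the last term is at most $\frac14\|\gamma-\ell_i^b\|^2$. So the expression equals $\frac12\|\gamma\|^2$ if $\gamma=\ell_i^b$, and is smaller by at least $1/4$ otherwise. With (1), this gives (3).

*The list.* The hint is determined by $(s,c,y,p)$. There are $|\Sigma|^{2m}=2^{O(qm)}$ choices for $s$, and at most $(33tL^2)^{2qm}=2^{O(qmt)}$ for $p$. Taken over all $a$, each of $c$ and $4y$ is an integer vector of dimension $2qmt$ with $\ell_1$-norm $O(qmt)$. There are $2^{O(qmt)}$ such vectors. We enumerate all these choices and keep those that give a hint. ∎

We now turn hints into games.

**Lemma 5.2.** *Let $\varphi$ be a 3-CNF formula with $M\le qmt^2/4$ clauses. Let $r,n,k$ be positive integers with*
$$n\ge10qmr\qquad\text{and}\qquad k\le r\sqrt m/q^2.$$
*From any pair of hints, one can construct in time $n^{O(1)}$ two additively separable games $G$ and $G'$ on $n$ players. Their weights are nonzero integers of magnitude $n^{O(1)}$, the game $G$ is symmetric, and:*

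1. *if $\varphi$ is satisfiable, then for some pair of listed hints, both games have a $k$-robust partition;*
2. *if $\varphi$ is unsatisfiable, then for every pair, $G$ has no $1$-robust partition and $G'$ has no Nash stable partition.*

*Proof.* We first express $\varphi$ by few inequalities. There are two *sides*, a variable side and a clause side, and each gets one of the two hints. Each side has $q$ *homes*, and each home $a$ holds $m$ words $x_i^a\in\Gamma$, read as strings of $t^2$ bits.

Assign each variable its own bit on the variable side. Assign each clause its own three bits within one word on the clause side. There is enough room because $\lfloor t^2/3\rfloor\ge t^2/4$. The three bits claim truth values for the three literals of the clause, with $000$ read as $111$.

Each literal occurrence gives a *wire*, which requires the value of the literal on the variable side to equal its claimed value. Thus $\varphi$ is satisfiable if and only if some choice of words satisfies all wires.

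For each variable home $a$ and clause home $b$, split the wires between them into as few bundles of at most $t^2$ wires as possible. There are at most $3M/t^2+q^2\le qm$ bundles. Read the two ends of a bundle of $d$ wires as binary numbers $X$ and $Y$, and put $\tau=2^d-1<q$. Then $X=Y$ if and only if $X+(\tau-Y)\le\tau$ and $(\tau-X)+Y\le\tau$.

We obtain at most $2qm$ *tests*, each of the form
$$F_a+F_b\le\tau,\qquad F_a=\sum_{i\le m}f_i(x_i^a),\qquad F_b=\sum_{i\le m}g_i(x_i^b).$$
Here $f_i$ and $g_i$ take nonnegative integer values, and always $F_a,F_b\le\tau$.

*Construction:* The game $G$ has the following players:

- $mr$ *anchors* for each home;
- a *block* of $r$ *tokens* of type $(i,\gamma)$ for each side, each *slot* $i\in[2m]$, and each label $\gamma\in\Gamma$;
- a *checker* and a *sentinel* for each test.

These are at most $10qmr$ players, and we add *dummies* to reach $n$. Put $\varepsilon=1/(100n^2)$. The symmetric weights are as follows.

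- **(W1)** Two anchors of the same home have weight $2n$.
- **(W2)** The following pairs are in *conflict* and have weight $-3n^2$:
  - anchors of different homes;
  - tokens of the same side and slot with different labels;
  - a token and an anchor of the other side;
  - a checker or sentinel and an anchor outside the two homes of her test;
  - a dummy and any other player.
- **(W3)** Within a side, tokens of types $(i,\gamma)$ and $(j,\gamma')$ with $i\ne j$ have weight $K_{ij}\langle\gamma,\gamma'\rangle/r$. A token of type $(i,\gamma)$ and an anchor of home $a$ have weight $(4q\sqrt m+\theta(i,\gamma,a))/(mr)$.
- **(W4)** The checker of a test on variable home $a$ and clause home $b$ has the following weights, where differences of labels are taken modulo $L$:
  - $\varepsilon(2q+\tau+\frac12)/(mr)$ with each anchor of $a$;
  - $2\varepsilon q/(mr)$ with each anchor of $b$;
  - $-\varepsilon f_i(\gamma-s_i^a)/r$ with each variable token of type $(i,\gamma)$, $i\le m$;
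  - $\varepsilon g_i(\gamma-s_i^b)/r$ with each clause token of type $(i,\gamma)$, $i\le m$.
- **(W5)** The sentinel of this test has weight $\varepsilon^2$ with its checker, $3\varepsilon^2/(mr)$ with each anchor of $a$, and $2\varepsilon^2/(mr)$ with each anchor of $b$.
- **(W6)** Every weight that is still undefined, or came out as zero, is set to $\varepsilon^3$.

In $G'$, each sentinel is replaced by a *stalker*. She gives weight $1$ to the checker of her test, $-1$ to each anchor of its variable home, and $-\varepsilon$ to everybody else. Every non-stalker gives her weight $-3n^2$. Multiplying by a common denominator makes all weights integers of magnitude $n^{O(1)}$.

We record some bounds on the unscaled weights.

- Weights in (W3) have absolute value at most $5q/(r\sqrt m)\le5/(qk)$.
- No weight exceeds $2n$, so a conflict makes the value of a coalition negative.
- For a token, (W4) and (W6) together contribute at most $1/100$ in absolute value.
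- For a checker, (W5) and (W6) contribute at most $\varepsilon/100$.
- For a sentinel, (W6) contributes at most $\varepsilon^2/(100n)$.

*Correctness:* Suppose $\varphi$ is satisfiable. Choose words that pass all tests, and take hints and labels for both sides from Lemma 5.1. For each home $a$, let $C_a$ contain its anchors and the blocks $(i,\ell_i^a)$ of its side. By Lemma 5.1(1), this places each block exactly once. Add each checker and sentinel to the coalition of the variable home of her test. Dummies and stalkers stay alone.

Now delete at most $k$ players. Since $k\le mr/q^2$, every home keeps at least two anchors. No coalition contains a conflict. Every coalition whose anchors are in conflict with a player has negative value to her, and so does a lone dummy or stalker. We check the remaining options of each player.

- An *anchor* has value at least $2n-n>0$, and every other nonempty coalition has negative value to her. A *dummy* is best off alone.
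- A *token* of type $(i,\gamma)$ values each $C_b$ of her side, ignoring conflicts, at $4q\sqrt m+V(i,\gamma,b)$, up to an error of $1/100+5/q<1/16$. Conflicts only lower the values of other coalitions. By Lemma 5.1(3), her own coalition is best. Its value is positive because $|V|\le2q\sqrt m$.
- For a *checker*, deleting tokens cannot lower the (W4) value of $C_a$ or raise that of $C_b$. Deleting anchors costs her at most $3\varepsilon qk/(mr)\le\varepsilon/100$. So she values $C_a$ at no less than $\varepsilon(2q+\tau+\frac12-F_a)-2\varepsilon/100>0$, and $C_b$ at no more than $\varepsilon(2q+F_b)+\varepsilon/100$. Since the test holds, she prefers $C_a$.
- A *sentinel* values $C_a$ at no less than $3\varepsilon^2(1-q^{-2})$, and $C_b$ at no more than $2.01\varepsilon^2$.
- A *stalker* has only one friend, who is accompanied by an anchor of weight $-1$. No coalition has positive value to her.

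This proves (1).

For (2), let $\varphi$ be unsatisfiable, and let $\pi$ be Nash stable in $G$ or $G'$. Every player has nonnegative value, so no coalition contains a conflict and all stalkers are alone.

Call two players *twins* if they have positive weights for each other and the same weights towards everybody else. Twins share a coalition in every Nash stable partition. Otherwise, adding the two inequalities that keep each from joining the other gives a contradiction. Hence every block stays together, and the anchors of each home $a$ lie in one coalition $C_a$. These coalitions are distinct.

No coalition contains two blocks of the same side and slot. So the token-to-token weights in (W3) contribute at most $q\sqrt m$, in absolute value, to a token's value for any coalition.

Suppose a block lies in a coalition without anchors. Its tokens then have value at most $q\sqrt m+1/100$. The other $q-1$ blocks of its slot miss some $C_a$ of its side, and that coalition offers at least $2q\sqrt m-1/100$. This contradicts stability. Hence every $C_a$ contains exactly one block from each slot of its side, and no other tokens.

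Let $\ell_i^a$ be the label of that block, and set $x_i^a=(\ell_i^a-s_i^a)\bmod L$ for $i\le m$. These words fail some test, say on homes $a$ and $b$, so that $F_a+F_b\ge\tau+1$. Up to an error of $\varepsilon/100$, its checker values $C_a$ at $\varepsilon(2q+\tau+\frac12-F_a)$ and $C_b$ at $\varepsilon(2q+F_b)$. Every other coalition has value at most $\varepsilon/100$ to her. She therefore lies in $C_b$.

In $G'$, the stalker of this test now values $C_b$ at no less than $1-n\varepsilon>0$, which contradicts Nash stability.

In $G$, the sentinel's values for $C_a$ and $C_b$ both lie in $[3\varepsilon^2,\ 3\varepsilon^2+\varepsilon^2/(100n)]$. All other options are worse, so she belongs to one of the two. Deleting one anchor from her coalition lowers its value by at least $2\varepsilon^2/n$, and she then prefers the other. Thus $\pi$ is not $1$-robust. ∎

It remains to choose the parameters.

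**Theorem 5.3.** *Assume ETH. There is a constant $\beta>0$ such that the following holds for every nondecreasing, polynomial-time computable integer function $k=k(n)\ge1$ with $k=o(n/\sqrt{\log n})$. No deterministic algorithm with running time $(1+n/k^2)^{\beta n}\,n^{O(1)}$ distinguishes*

1. *symmetric additively separable games that have a $k$-robust partition from those that have no $1$-robust partition; or*
2. *additively separable games that have a $k$-robust partition from those that have no Nash stable partition.*

*This holds even for nonzero integer weights of polynomial magnitude. Under randomized ETH, it holds for bounded-error algorithms.*

*Proof.* With $\delta$ from Section 2, put
$$t_0=\max\{5,\lceil128C_1/\delta\rceil\},\qquad B=10^6\cdot2^{5t_0^2},\qquad\beta=\delta/(16B).$$
Let $E(n)=n\log_2(1+n/k(n)^2)$. Since $E(n)\ge\min\{n,n^2/k^2\}$, we have $\log n=o(E(n))$. Since $k$ is nondecreasing, $E(n)\le4E(n-1)$ for $n\ge2$.

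Consider a formula with $M$ clauses, where $M$ is large. Let $n$ be least with $E(n)\ge BM$. Then $E(n)\le4BM$ and $n=2^{o(M)}$. With $\rho=n/k^2$, set
$$t=\max\Big\{t_0,\ \Big\lfloor\sqrt{\tfrac1{10}\log_2(1+\rho)}\Big\rfloor\Big\},\qquad q=2^{t^2}.$$
Let $m$ be the least power of $4$ with $qmt^2\ge4M$, and let $r=\lfloor n/(10qm)\rfloor$. We verify the hypotheses of Lemmas 5.1 and 5.2.

If $t>t_0$, then $q^{10}\le1+\rho\le1+n$ and $n\le E(n)\le4BM$. If $t=t_0$, then $q$ is a constant. In both cases $q^3\le M$ for large $M$, so $m\ge4M/q^2\ge4q$. By the minimality of $m$, we also have $qmt^2\le16M$.

Since $\log_2(1+\rho)\le\min\{40t^2,2\rho\}$, it follows that
$$qm\le\frac{16E(n)}{Bt^2}\le\frac{640\,n\min\{1,\rho\}}B.$$
In particular, $r\ge1$, and so $r\ge n/(20qm)$.

The same bound gives $400q^6m\le n\rho$. For $t=t_0$ this follows from the choice of $B$, and for $t>t_0$ it follows from $q^5\le\rho$. Therefore
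$$\Big(\frac{r\sqrt m}{q^2}\Big)^2\ge\frac{n^2}{400q^6m}\ge\frac n\rho=k^2,$$
as required.

Now suppose that an algorithm for (1) or (2) exists. Run it on $G$ or $G'$, respectively, for every pair of listed hints. By Lemma 5.2, this decides satisfiability. The number of pairs is at most
$$2^{2C_1qmt}\le2^{32C_1M/t_0}\le2^{\delta M/4},$$
and each takes time $2^{\beta E(n)}n^{O(1)}\le2^{\delta M/4+o(M)}$. The total is $2^{\delta M/2+o(M)}$, a contradiction. In the randomized case, repeat each call $O(M)$ times and take the majority. ∎

Taking $k=1$ in part (2) gives a bound for the classical problem.

**Corollary 5.4.** *Under ETH, deciding whether an $n$-player additively separable game has a Nash stable partition requires $n^{\Omega(n)}$ time, even for nonzero integer weights of polynomial magnitude.*

## 6 Neutral players

Corollary 4.3 assumes either strict stability or nonzero weights. Some such assumption is necessary unless $\mathrm{NP}=\mathrm{RP}$.

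**Theorem 6.1.** *For symmetric additively separable games with weights in $\{-1,0,1\}$, deciding whether a $k$-robust partition exists is NP-complete even for $k=n/5$.*

*Proof.* Membership in NP follows from Lemma 3.2. We reduce from 3-colourability [7] of a graph with vertex set $U$ and at least one edge.

*Construction:* Put $k=5|U|+1$. The players are the vertices, a player $z$, and four groups $Z_0,\dots,Z_3$ of $k+|U|$ players each. Thus $n=5k$.

The weight is $1$ within each group, and between $z$ and each vertex. It is $-1$ between different groups, between adjacent vertices, between $Z_0$ and the vertices, and between $z$ and $Z_1\cup Z_2\cup Z_3$. All other weights are $0$.

*Correctness:* Given colour classes $U_1,U_2,U_3$, form the coalitions $Z_0\cup\{z\}$ and $Z_c\cup U_c$ for $c=1,2,3$. No coalition contains a negative weight. After at most $k$ deletions, each group keeps at least $|U|$ members, so nobody values another coalition positively. The partition is $k$-robust.

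Conversely, let $\pi$ be $k$-robust. Each group consists of twins and so stays together. The vertices and $z$ each have at most $k$ friends, all of whom could be deleted, so none of these players shares a coalition with an enemy. In particular, adjacent vertices are separated, and some vertex $u$ lies outside $\pi(z)$.

If $Z_0\not\subseteq\pi(z)$, then $\pi(z)$ contains only $z$ and vertices. After deleting these vertices, $u$ would join $z$. Hence $\pi(z)=Z_0\cup\{z\}$, and $z$ has value $0$. She would join any coalition consisting only of vertices, so every vertex shares a coalition with $Z_1$, $Z_2$ or $Z_3$. This gives a 3-colouring. ∎

## 7 Conclusion

In additively separable games with nonzero weights, and under randomized ETH, deciding whether Nash stability can survive $k$ failures takes time $(1+n/k^2)^{\Theta(n)}$ throughout the range of Theorem 5.3. The problem becomes single-exponential at $k\approx\sqrt n$ and polynomial at $k\approx n/\sqrt{\log n}$.

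Several questions remain. We have not given a deterministic algorithm with the same running time. Our lower bound uses many different weights, so fractional games, or additive games with only two weights, may admit faster algorithms. Finally, decoding relies on every player being in her favourite available coalition. Individual stability and the core do not guarantee this, and their dependence on $k$ calls for other methods.

## References

[1] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

[2] H. Aziz, F. Brandl, F. Brandt, P. Harrenstein, M. Olsen and D. Peters. Fractional hedonic games. *ACM Trans. Econ. Comput.*, 2019.

[3] M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes and S.-H. Teng. Finding endogenously formed communities. *SODA*, 2013. arXiv:1201.4899.

[4] M.-F. Balcan and M. Braverman. Nash equilibria in perturbation resilient games. arXiv:1008.1827.

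[5] Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 2012.

[6] A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games Econ. Behav.*, 2002.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] D. Dimitrov, P. Borm, R. Hendrickx and S. C. Sung. Simple priorities and core stability in hedonic games. *Soc. Choice Welf.*, 2006.

[9] A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 1956.

[10] M. Gairing and R. Savani. Computing stable outcomes in hedonic games. *SAGT*, 2010.

[11] O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[12] R. Gradwohl and O. Reingold. Fault tolerance in large games. *Games Econ. Behav.*, 2014.

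[13] T. Hanaka and M. Lampis. Hedonic games and treewidth revisited. *ESA*, 2022. arXiv:2202.06925.

[14] A. Igarashi, K. Ota, Y. Sakurai and M. Yokoo. Robustness against agent failure in hedonic games. arXiv:1903.05534, 2019.

[15] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[16] B. Kosko. Bidirectional associative memories. *IEEE Trans. Syst. Man Cybern.*, 1988.

[17] J. Kun and L. Reyzin. On coloring resilient graphs. *MFCS*, 2014. arXiv:1402.4376.

[18] D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.*, 2018.

[19] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[20] M. Olsen. Nash stability in additively separable hedonic games and community structures. *Theory Comput. Syst.*, 2009.

[21] S. C. Sung and D. Dimitrov. Computational complexity in additive hedonic games. *European J. Oper. Res.*, 2010.
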